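# Pessimistic Selection of Offline RL Models That Are Still Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic model selection (PMS) trains $L$ offline reinforcement learning algorithms on a growing log, scores each checkpoint on the next chunk of data, and deploys the algorithm with the largest lower confidence limit. Its main guarantee assumes that every candidate has essentially converged. We ask what value can be guaranteed while the candidates are still improving.

Suppose that one candidate's learning curve lies above a nondecreasing sequence $u_1,\dots,u_d$, that chunks have size $h$, and that its scores have variance at most $\sigma^2$. The answer is the *water level* $c$ that solves
$$h\sum_o (u_o-c)_+^2=\sigma^2r^2,\qquad r^2\sim 2\log L .$$
An isotonic reweighting of the PMS scores attains this level at every curve, without knowing $u$ or $\sigma$. At no curve can any procedure improve the constant $2$, even if it refits without limit, reads the candidates' code, and outputs a policy of its own. These statements hold when $\log d=o(\log L)$, and we show that this condition is necessary for one rule to attain the constant at all curves.

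## 1 Introduction

Offline reinforcement learning (RL) is sensitive to the choice of algorithm, architecture and hyperparameters, and this choice has to be made from the same log that is used for training. Yang, Qi, Cui and Chen (2021) proposed PMS for this purpose. The log is cut into chunks in time order, every candidate is refitted after each chunk, and each fit is scored on the following chunk. The scores are averaged into a lower confidence limit, and the winner is retrained on the whole log.

Their main theorem assumes that every candidate has regret $O(N^{-\kappa})$ with $\kappa>1/2$, where $N$ is the sample size. All candidates then agree to within less than one standard error, so any choice meets the resulting guarantee. Their refinement allows bias, but describes each candidate by its worst checkpoint. Selection matters most when the candidates differ and their values are still rising. This suggests a question:

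*If some candidate learns at least as fast as a given curve, what value can be guaranteed, and do the sequential scores of PMS suffice to obtain it?*

The second part is not obvious. PMS uses one ordering of the data and scores each checkpoint once. An analyst could also rescore old checkpoints, validate backward in time, cross-validate across trajectories, or combine the candidates. We show that none of this improves the guarantee to first order. Our contributions are as follows.

- We give an isotonic version of PMS that needs no further training. It attains the water level of every nondecreasing curve with $r^2\le 2\log L+O(\sqrt{\log L\log d})$, provided $L\ge\log d$ (Theorem 1).
- We prove a lower bound at each individual curve, against all procedures. For fixed $d$, the upper and lower bounds on $r$ differ by an additive constant (Theorem 2).
- We show that the term $\sqrt{\log L\log d}$ is a real price for not knowing the curve (Theorem 3).
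- We show that restricting to chains that mix in two steps can improve $r^2$ by at most a factor of two (Theorem 4).

## 2 Related Work

**Model selection for offline RL.** The sequential scores of PMS come from Luedtke and van der Laan (2016) and Shi et al. (2022). Nie et al. (2022) select by repeated splitting and then retrain. Lee et al. (2022) prove oracle inequalities for nested function classes. Xiao et al. (2021) study the optimality of pessimism among fixed actions. Jia, Imai and Li (2024) evaluate a final learned policy in one pass under a stability condition. We assume neither structure nor stability of the candidates.

**Validation of learning algorithms.** Van Erven, Grünwald and de Rooij (2012) observed that cumulative validation lags behind a model that is catching up. Zhang and Lei (2023) address this by giving later scores larger weights. Known limitations concern black-box tests on independent data (Luo and Barber, 2024), $k$-fold cross-validation (Nachum, Urbanke and Weinberger, 2025), and time-series splitting schemes (Li, 2026). To our knowledge, no earlier result identifies the best selection guarantee curve by curve, with its constant, over all procedures.

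**Order-restricted inference.** Our confidence limit inverts an isotonic likelihood-ratio statistic, as in Schoenfeld (1986). Benchmarks for individual monotone functions appear in Cai, Low and Xia (2013), and Armstrong (2015) studies adaptation at a boundary. Wei, Wainwright and Guntuboyina (2019) show that the squared testing radius of the monotone cone has order $\sqrt{\log d}$. Theorem 3 is a many-sequence counterpart of that result and also uses geometric blocks.

In those works the Gaussian sequence is the whole data set. Here it is a small summary of the log, and the main task is to show that the rest of the log can be useless. For this we use secret sharing (Ito, Saito and Nishizeki, 1987). Hardt and Ullman (2014) used encryption for statistical lower bounds in a different problem.

## 3 Background and Notations

Consider a Markov decision process (MDP) with discount factor $\gamma$, reference distribution $\nu$ and normalized value
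$$\mathcal V(\pi)=(1-\gamma)\,\mathbb E^\pi_\nu\sum_t\gamma^tR_t.$$
A *mixture* draws one stationary policy at the start of deployment, so its value is the corresponding average.

The log consists of $n$ independent stationary trajectories, with transitions at times $0\le t<T$. Fix $d\ge2$, $T_1\ge1$ and $\tau\ge1$. Put $T_o=T_1+(o-1)\tau$ and $T=T_{d+1}$. Chunk $1$ contains the times $t<T_1$ of all trajectories. For $1\le o\le d$, chunk $o+1$ contains the times $T_o\le t<T_{o+1}$ and has $h=n\tau$ transitions. The case $T_1=\tau$ is a PMS split with $d+1$ equal chunks.

From the first $o$ chunks, candidate $l$ produces a checkpoint $\hat\pi=\hat\pi_l^{(o)}$, a Q-function $\hat Q$ and a density ratio $\hat\omega$. Its *learning curve* is $v_{l,o}=\mathcal V(\hat\pi^{(o)}_l)$, which may be random. Its fit on the whole log is $\hat\pi_l$. PMS computes the doubly robust score
$$
Y_{l,o}=(1-\gamma)\,\mathbb E_{\nu}\hat Q(S_0,\hat\pi)+\frac1h\sum_{\text{chunk }o+1}\hat\omega(S,A)\{R+\gamma\hat Q(S',\hat\pi)-\hat Q(S,A)\}.
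$$
Let $\hat\sigma_{l,o}^2$ be the average squared summand, replaced by $1$ if it vanishes. Put
$$s_{l,o}=\hat\sigma_{l,o}/\sqrt h,\qquad \xi_{l,o}=(Y_{l,o}-v_{l,o})/s_{l,o}.$$

A *curve* is a deterministic vector $u_1\le\dots\le u_d$. Candidate $l$ *dominates* $(u,\sigma)$ on the event
$$D_l(u,\sigma)=\{v_{l,o}\ge u_o\text{ and }\hat\sigma_{l,o}\le\sigma\text{ for all }o\le d\}.$$
For $r>0$, the *water level* $c_r(u)$ is the unique solution $c$ of
$$
h\sum_{o=1}^d(u_o-c)_+^2=\sigma^2r^2. \tag{1}
$$
It decreases in $r$, so a smaller radius $r$ gives a stronger guarantee.

Let $\mathcal K_m\subset\mathbb R^d$ be the cone of nonnegative nondecreasing vectors supported on the last $m$ coordinates, and let $\Pi_m$ be the Euclidean projection onto it. We write $H_m=\sum_{i\le m}1/i$ and $g\sim N(0,I_d)$.

## 4 Isotonic Pessimistic Model Selection

### 4.1 Difficulties and Challenges

With equal variances, the PMS statistic is centred at the average of the learning curve. A candidate that improves quickly can therefore lose to a flat candidate only slightly above that average. Using the last score alone removes the lag, but discards most of the validation data.

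The right compromise depends on the curve. The proof of Theorem 1 shows that the useful weights are proportional to $(u_o-c_r(u))_+$. They are unknown and differ between candidates, so we optimize over them and pay for the search in the critical value.

### 4.2 Sequential Selection with Increasing Weights

Fix $\alpha\in(0,1)$. For $0\le j\le J=\lceil\log_2d\rceil$, set
$$
m_j=\min(2^j,d),\quad \mu_j=\sqrt{H_{m_j}/2},\quad x_j=\log\frac{2L(j+1)(j+2)}{\alpha},\quad q_j=\mu_j+\sqrt{2x_j}.
$$
Define the lower confidence limit
$$
U(l)=\max_{0\le j\le J}\ \max_{w\in\mathcal K_{m_j},\,\|w\|=1}\ \frac{\sum_o w_oY_{l,o}/s_{l,o}-q_j}{\sum_o w_o/s_{l,o}}. \tag{2}
$$
A constant $w$, with a normal quantile in place of $q_j$, gives the original PMS limit.

> **Algorithm 1 (Isotonic PMS).**
> 1. Compute $Y_{l,o}$ and $s_{l,o}$ as in PMS.
> 2. Choose $\hat l\in\arg\max_lU(l)$, and let $w$ attain (2) for $\hat l$.
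> 3. Return the mixture $\bar\pi$ of the checkpoints of $\hat l$ with probabilities proportional to $w_o/s_{\hat l,o}$. Alternatively, return the retrained policy $\hat\pi_{\hat l}$.

Put $Z_{l,o}(c)=(Y_{l,o}-c)/s_{l,o}$. Then
$$
U(l)\ge c\iff \|\Pi_{m_j}Z_l(c)\|\ge q_j\ \text{ for some }j. \tag{3}
$$
Hence $U(l)$ can be computed by isotonic regression and bisection.

## 5 Theoretical Results

We use two assumptions, with a common tolerance $\eta>0$.

**Assumption 1.** For every $l$ and every convex Borel set $C\subset\mathbb R^d$, we have $|\Pr(\xi_l\in C)-\Pr(g\in C)|\le\eta$.

**Assumption 2.** With probability at least $1-\eta$, we have $\mathcal V(\hat\pi_l)\ge v_{l,o}-\eta/\sqrt h$ for all $l$ and $o$.

Assumption 1 is the chunkwise form of the martingale central limit theorem behind PMS. It does not require the candidates to converge, and it allows any dependence between them. Assumption 2 says that retraining does not hurt. It is needed only for the retrained output.

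With $z=\sqrt{2\log(4/\alpha)}$, define the increasing sequence
$$
r_j=z+\Big\{z^2+2x_j+2\mu_j\big(\sqrt{2x_j}+z+2\big)\Big\}^{1/2}.
$$
If $L\ge\max(2,\log d)$, substitution gives
$$
r_J^2\le 2\log L+C(\alpha)\sqrt{\log L\,\log d}. \tag{4}
$$

**Theorem 1.** *Suppose Assumption 1 holds. Let $r\ge r_j$, and suppose that at most $2^j$ entries of the curve $u$ exceed $c_r(u)$, which is automatic for $j=J$. Then for every $l$,*
$$
\Pr\big(D_l(u,\sigma)\cap\{\mathcal V(\bar\pi)<c_r(u)\}\big)\le\alpha+(L+2)\eta .
$$

A *problem* consists of an MDP, a behavior policy and $L$ candidates. We call it *$\eta$-regular for $(u,\sigma)$* if Assumptions 1 and 2 hold and some fixed candidate dominates $(u,\sigma)$ with probability at least $1-\eta$.

**Corollary 1.** *On a problem that is $\eta$-regular for $(u,\sigma)$, with probability at least $1-\alpha-(L+4)\eta$,*
$$\mathcal V(\bar\pi)\ge c_{r_J}(u)\qquad\text{and}\qquad \mathcal V(\hat\pi_{\hat l})\ge c_{r_J}(u)-\eta/\sqrt h.$$

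For the converse, a *procedure* is any randomized map from the log to a stationary policy or a mixture. It may depend on $u$, on $\sigma$, and on the complete description of the family of problems below, including the candidates' code. A *selection procedure* is one that chooses a single candidate and returns a mixture of its checkpoints and its final fit.

**Theorem 2.** *For $\beta\in(0,1)$, put $C_\beta=4+\sqrt{3/\beta}+\sqrt{2\log(24/\beta)}$. Fix $L$, $d$, $\eta$ and*
$$0<r\le\sqrt{2\log L}-C_\beta .$$
*There is $h_0$ such that the following holds for every $h\ge h_0$, every curve $u$ and every $\sigma>0$. There is a finite family of problems, all $\eta$-regular for $(u,\sigma)$, such that the output $\tilde\pi$ of any selection procedure satisfies*
$$
\Pr\big(\mathcal V(\tilde\pi)\ge c_r(u)\big)\le\beta \tag{5}
$$
*on at least one of them. If $L>d$ and $r\le\sqrt{2\log(L/d)}-C_\beta$, the same holds for every procedure.*

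*The problems are finite MDPs with bounded rewards and differ only in their reward distributions. The candidates are deterministic and use exact density ratios.*

When $\log d=o(\log L)$, both bounds give $r^2\sim2\log L$. The family in Theorem 2 is built for the given curve. Thus a procedure designed for that one curve cannot improve, to first order in $r$, on what Algorithm 1 achieves for all curves.

## 6 Two Refinements

**The price of many checkpoints.** The second term in (4) comes from searching over weights. It cannot be removed.

**Theorem 3.** *For $\zeta>0$ and $\beta\in(0,1)$, there are $c_\zeta>0$ and $L_0$ with the following property. Let $L\ge L_0$, $d\ge L^\zeta$ and*
$$r^2=2\log L+c_\zeta\sqrt{\log L\log d}.$$
*For every $\eta,\sigma>0$ and all large $h$, there is a finite family of problems, each $\eta$-regular for $(u,\sigma)$ with its own curve $u$, such that every selection procedure satisfies (5) on at least one of them.*

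Call $r$ *attainable* if, for some $\eta>0$ and all large $h$, one selection procedure reaches $c_r(u)$ with probability at least $0.9$ for every $(u,\sigma)$ and every problem that is $\eta$-regular for it. Let $r_*(L,d)$ be the infimum of the attainable radii.

**Corollary 2.** *Let $L\to\infty$ with $L\ge\log d$. Then*
$$r_*^2\asymp\log L+\sqrt{\log L\log d},$$
*and $r_*^2\sim2\log L$ if and only if $\log d=o(\log L)$.*

**Fast mixing.** The chains in Theorem 2 mix exactly after $d\tau+1$ steps, about the length of the validation period. Much faster mixing gives only a limited gain.

**Theorem 4.** *Theorem 2 holds with chains that are exactly stationary after two steps from any state, provided that $r$ is replaced by $\sqrt2\,r$ in its two upper restrictions on $r$.*

## 7 Worked Examples

We report no experiments. The following calculations compare (1) with existing guarantees.

**Flat curves.** Suppose that $v_{l,o}\ge\mathcal V(\pi^*)-B(l)$ and $\hat\sigma_{l,o}\le\sigma_l$ for deterministic $B(l)$ and $\sigma_l$. Theorem 1 bounds the regret of $\bar\pi$ by
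$$\min_l\big\{B(l)+r_J\sigma_l/\sqrt{hd}\big\}.$$
The Lepski-type refinement of Yang et al. (2021, Corollary 2) has a leading constant above $6$, and it requires the biases and variances to be oppositely ordered. Here the leading constant is $1$ and no ordering is needed.

**The best hold-out.** Scoring checkpoint $o$ on all later data certifies the level
$$u_o-\sigma r/\sqrt{h(d+1-o)}.$$
By (1) and monotonicity, this is at most $c_r(u)$ for every $o$. The gap can be large. The curve
$$u_o=c+\sigma r/\sqrt{hH_d(d+1-o)}$$
has water level $c$, whereas a hold-out certifies $c$ only if the variance is $H_d\approx\log d$ times smaller.

**Linear growth.** Suppose the value rises by $a$ per transition, and that many chunks, but not all, lie above the water. Then (1) gives
$$u_d-c_r(u)\sim(3a\sigma^2r^2)^{1/3}.$$
The best hold-out has $27/4$ in place of $3$. Regret of order $N^{-\kappa}$ with $\kappa<1/2$ corresponds to a final slope $a\asymp N^{-1-\kappa}$, and hence to a loss of order $N^{-(1+\kappa)/3}$ for fixed $L$. The average of the whole curve, which PMS targets, lags by order $N^{-\kappa}$.

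## 8 Conclusion

When candidates are still learning, the value that can be guaranteed is the water level of a learning curve. In the regime $\log d=o(\log L)$, the scores that PMS already computes suffice to reach it with the best constant. Only the way they are averaged has to change.

## Appendix A: Comments on Asymptotic Results

For fixed $L$ and $d$, Assumption 1 holds with $\eta\to0$ whenever each $\xi_l$ converges weakly to $N(0,I_d)$. This is because weak convergence to a law with a density is uniform over convex sets (Ranga Rao, 1962). The sharp constant refers to $h\to\infty$ followed by $L\to\infty$.

Theorem 1 applies to any chunking that satisfies Assumption 1. The lower bounds use the chunking by time of Section 3, which is the only kind PMS allows when $n=1$. We do not claim them for chunks made of whole trajectories.

The hard problems have large state spaces and artificial candidates, so additional structure may permit better guarantees. For chains that mix in two steps, we leave the first-order value of $r^2$ undetermined between $\log L$ and $2\log L$.

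## Appendix B: Technical Proofs

### B.1 Proofs of Theorem 1 and Corollary 1

Projection onto a closed convex cone satisfies $\langle\Pi_mx,x\rangle=\|\Pi_mx\|^2$ and
$$
\|\Pi_mx\|=\max_{w\in\mathcal K_m,\ \|w\|\le1}\langle w,x\rangle,\qquad \|\Pi_mx\|^2=\max_{w\in\mathcal K_m}\{2\langle w,x\rangle-\|w\|^2\}. \tag{6}
$$
The first identity gives (3) and shows that $x\mapsto\|\Pi_mx\|$ is convex and $1$-Lipschitz.

We use the identity $\mathbb E\|\Pi_mg\|^2=H_m/2$ (Amelunxen et al., 2014). By the Gaussian Poincaré inequality, $\|\Pi_mg\|$ has variance at most $1$. By Gaussian concentration, each of its tails at distance $y$ from the mean has probability at most $e^{-y^2/2}$.

*Step 1: every limit is valid.* Let $E$ be the event that $\|\Pi_{m_j}\xi_l\|\le q_j$ for all $l$ and $j$. For each $l$, these constraints define a convex set whose complement has Gaussian probability at most $\sum_je^{-x_j}\le\alpha/(2L)$. Thus $\Pr(E^c)\le\alpha/2+L\eta$.

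On $E$, the maximizing pair $(j,w)$ in (2) satisfies $\langle w,\xi_{\hat l}\rangle\le q_j$. Therefore
$$U(\hat l)\le\frac{\sum_ow_ov_{\hat l,o}/s_{\hat l,o}}{\sum_ow_o/s_{\hat l,o}}=\mathcal V(\bar\pi).$$

*Step 2: a dominating candidate has a high limit.* Put $c=c_r(u)$ and $\theta=\sqrt h\,(u-c)_+/\sigma$, so that $\|\theta\|=r$. Let $m$ be the number of nonzero entries of $\theta$. Since $r_j$ increases, we may take $j$ to be the smallest index with $m_j\ge m$.

Then $m_j<2m$, so $H_{m_j}\le H_m+\log 2$. It follows that
$$(\mathbb E\|\Pi_mg\|)^2\ge H_m/2-1\ge\mu_j^2-2,$$
and hence $\mathbb E\|\Pi_mg\|\ge\mu_j-2$. Outside an event of probability $\alpha/2+2\eta$, we therefore have
$$\langle\theta,\xi_l\rangle\ge-zr,\qquad\|\Pi_m\xi_l\|\ge\mu_j-2-z.$$

On $D_l(u,\sigma)$, the last $m$ coordinates satisfy $Z_{l,o}(c)\ge\theta_o+\xi_{l,o}$. Insert $w=\theta+\Pi_m\xi_l\in\mathcal K_m\subset\mathcal K_{m_j}$ into (6). Using $y^2\ge2\mu_jy-\mu_j^2$ in the third line, we get
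$$
\begin{aligned}
\|\Pi_{m_j}Z_l(c)\|^2&\ge2\langle w,\theta+\xi_l\rangle-\|w\|^2\\
&=r^2+2\langle\theta,\xi_l\rangle+\|\Pi_m\xi_l\|^2\\
&\ge r^2-2zr+\mu_j^2-2\mu_j(z+2)\\
&\ge q_j^2 .
\end{aligned}
$$
The last inequality follows from $r\ge r_j$. By (3), $U(\hat l)\ge U(l)\ge c$. Together with Step 1, this proves Theorem 1.

On the event in Assumption 2, $\mathcal V(\hat\pi_{\hat l})\ge\mathcal V(\bar\pi)-\eta/\sqrt h$. Adding the failure probabilities of this event and of domination proves Corollary 1. ∎

### B.2 A log that reveals only forward information

The construction starts from three ingredients:

- a number of actions $K\ge2$, with actions identified with $\mathbb Z_K$;
- a law $\mathsf P$ for an *advice array* $\mathbf a=(a_{l,o})\in\mathbb Z_K^{L\times d}$;
- finitely many hypotheses $\vartheta$, each with a function $f_\vartheta(\mathbf a,A)$ satisfying $|f_\vartheta|\le F/\sqrt h$ for a constant $F$.

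Given $c$ and $\sigma$, put $\rho=\sigma/\sqrt{K+1}$ and define the *nominal curves*
$$\bar v_{l,o}=c+\rho\,\mathbb E_{\mathsf P}f_\vartheta(\mathbf a,a_{l,o}).$$

A *level-$o$ observation* draws $\mathbf a\sim\mathsf P$, an independent uniform action $A$, and a sign $\varepsilon\in\{\pm1\}$ with conditional mean $f_\vartheta(\mathbf a,A)$. It reveals $A$, $\varepsilon$ and only the columns $1,\dots,o$ of $\mathbf a$. The *forward experiment* has one independent level-$o$ observation for each transition of chunk $o+1$, for $0\le o\le d$.

We now build an MDP whose log is no more informative than this experiment.

**Dynamics.** Let $k=d\tau+1$ and let $M$ be large. States are words in $[M]^k$. Whatever the action, a transition deletes the first symbol and appends a uniform one. The initial law, $\nu$ and the behavior policy are uniform.

Write $S_{i,t}=(X_{i,t-k+1},\dots,X_{i,t})$. The symbols $X_{i,t}$ with $0\le t<T$ are called *logged*, and all other elements of $[M]$ are *unlogged*. Let $G$ be the event that the $n(T+k)$ symbols appearing in the trajectories are distinct. Then $\Pr(G)\to1$ as $M\to\infty$.

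**Secrets.** Draw independent arrays $\mathbf a(x)\sim\mathsf P$ for $x\in[M]$. A *key of level $o$* is an $n$-tuple of words of length $T_o+k-1$ in which all symbols are distinct. Its *states* are its $nT_o$ contiguous subwords of length $k$. Its *table* lists column $o$ of $\mathbf a(x)$ for every symbol $x$ that does not occur in the key.

Independently for each key, split its table into $nT_o$ shares that are uniform subject to summing to the table modulo $K$. Give one share to each state of the key. Any proper subset of these shares is uniform and independent of the table.

**Rewards.** Fix $\delta>0$, smaller than both $\rho/2$ and $\sigma/h$. Encode all shares held by state $s$ as a number $e(s)\in[\delta,2\delta]$, using a fixed injective code. At a state $s$ with last symbol $x$, action $A$ has reward
$$R=c+\rho\varepsilon+e(s),\qquad \mathbb E\varepsilon=f_\vartheta(\mathbf a(x),A),$$
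where $\varepsilon$ is a fresh sign. The reward determines both $\varepsilon$ and $e(s)$.

**Candidates.** On $G$, the first $o$ chunks spell out a key of level $o$ and reveal all its shares. Candidate $l$ recovers the table. Its checkpoint plays $a_{l,o}(x)$ when the last symbol $x$ is outside the key, and plays action $0$ otherwise. On input that does not spell out a key, it always plays action $0$. Its final fit is its $d$th checkpoint.

It uses $\hat Q\equiv c/(1-\gamma)$ and $\hat\omega(s,A)=K\,\mathbf 1\{A=\hat\pi(s)\}$. This ratio is exact, since the state is uniform under every policy.

Each value of $\vartheta$, the advice and the shares defines one problem. Their random generation defines a prior for each $\vartheta$. The candidates are the same in all these problems.

**Lemma 1.**

*(a) If $h\ge h_0(L,d,K,F,\eta)$, every such problem satisfies Assumption 1, and $\max_{l,o}\hat\sigma_{l,o}\le\sigma$ with probability at least $1-\eta/2$.*

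*(b) With prior probability tending to one as $M\to\infty$, the problem is typical, meaning that on $G$ we have $0\le v_{l,o}-\bar v_{l,o}\le3\delta$ for all $l,o$.*

*(c) Under the prior and conditionally on $G$, the log and the advice at unlogged symbols can be generated from the forward experiment by a randomization that does not depend on $\vartheta$.*

*Proof.* (a) The score is $c$ plus the chunk average of
$$K\mathbf 1\{A=\hat\pi(S)\}(\rho\varepsilon+e(S)).$$
The contribution of $e$ is $O(\sigma/h)$. The checkpoint depends on the state only through its last symbol. Hence, given all times before $T_o$, the remaining summands are independent and identically distributed. They are bounded by $K\rho$, have mean $O(\sigma h^{-1/2})$, and have second moment $K\rho^2<\sigma^2$.

So $\hat\sigma_{l,o}^2/(K\rho^2)\to1$ in probability. By the Berry–Esseen theorem, the conditional law of $\xi_{l,o}$ tends to $N(0,1)$. Both limits are uniform in the past and in the problem. Since $\xi_{l,o}$ depends only on times before $T_{o+1}$, successive conditioning gives $\xi_l\Rightarrow N(0,I_d)$ along any sequence of these problems with $h\to\infty$. The uniformity over convex sets stated in Appendix A gives the claim.

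(b) On $G$, a checkpoint departs from its advice on at most $n(T+k)$ symbols. Its value is therefore
$$c+\mathbb E_\nu e+\frac\rho M\sum_xf_\vartheta(\mathbf a(x),a_{l,o}(x))+O(1/M).$$
Now use the law of large numbers and $\mathbb E_\nu e\in[\delta,2\delta]$.

(c) Condition on distinct trajectory symbols, whose law does not depend on $\vartheta$. Call a key *complete* if all its states are among the $S_{i,t}$ with $t<T$. Consecutive states overlap because $k\ge2$. Each word of a complete key is therefore a contiguous piece of one trajectory.

Consider such a word of level $o$ in trajectory $i$, with first state $S_{i,t_0}$. Then $0\le t_0\le T-T_o\le d\tau$. Its symbols run from index $t_0-k+1\le0$ to index $t_0+T_o-1\ge T_o-1$. It thus contains $X_{i,0},\dots,X_{i,T_o-1}$.

The words of a key have disjoint symbols, so no two come from the same trajectory. Each trajectory therefore supplies exactly one word. Consequently, column $o$ of $\mathbf a(X_{i,t})$, for a logged symbol $X_{i,t}$, appears in the table of a complete key only if $t\ge T_o$.

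The triples $(\mathbf a(X_{i,t}),A_{i,t},\varepsilon_{i,t})$ are independent of one another and of the unlogged advice. Given the forward experiment, draw the unlogged advice from $\mathsf P$. By the preceding paragraph, this determines the tables of all complete keys. Draw their shares subject to the required sums, and draw the visible shares of all other keys uniformly. This produces the log with the correct law. ∎

Suppose that the nominal curves are nondecreasing, that one of them lies above $u$, and that $3\delta\le\eta/\sqrt h$. By (a) and (b), typical problems are then $\eta$-regular for $(u,\sigma)$ once $M$ is large. Below we always choose $K$, then $h$, then $\delta$, and finally $M$.

**Lemma 2.** *Let $\mathbb P_1,\dots,\mathbb P_L$ have densities $\Lambda_l$ with respect to $\mathbb P_0$. For any randomized, data-dependent list $\mathcal S$ of at most $S$ indices and any $x$,*
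$$\frac1L\sum_l\mathbb P_l(l\in\mathcal S)\le\max_l\mathbb P_l(\log\Lambda_l>x)+\frac{Se^x}L.$$

*Proof.* Sum $\mathbb P_l(l\in\mathcal S)\le\mathbb P_l(\log\Lambda_l>x)+e^x\,\mathbb P_0(l\in\mathcal S)$ over $l$. ∎

From now on, $\mathbb P_0$ is the forward experiment with $f=0$, and
$$\phi(a,A)=\frac{K\mathbf 1\{A=a\}-1}{\sqrt{K-1}},\qquad\lambda=\sqrt{\frac{K+1}{K-1}}.$$
When one argument is uniform and the other is fixed, $\phi$ has mean $0$ and variance $1$. Also, $\rho\lambda\,\phi(a,a)=\sigma$.

### B.3 Proof of Theorem 2

*Step 1: the family.* Put $c=c_{r+1}(u)$ and $\theta=\sqrt h\,(u-c)_+/\sigma$, so that $\|\theta\|=r+1$. The map $c'\mapsto\|(u-c')_+\|$ is $\sqrt d$-Lipschitz, which gives
$$c_r(u)\ge c+\sigma/\sqrt{hd}. \tag{7}$$

Let the rows of $\mathbf a$ be independent copies of the following Markov chain. The entry $a_{l,1}$ is uniform. With probability $\theta_o/\theta_{o+1}$, where $0/0=0$, set $a_{l,o+1}=a_{l,o}$. Otherwise draw $a_{l,o+1}$ uniformly. For each fixed $A$, the sequence $\theta_o\phi(a_{l,o},A)$ is then a mean-zero martingale in $o$.

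Under hypothesis $l\in\{1,\dots,L\}$, take
$$f_l(\mathbf a,A)=\lambda h^{-1/2}\theta_d\,\phi(a_{l,d},A).$$
By the martingale property, candidate $l$ has nominal curve $c+\sigma\theta_o/\sqrt h=\max(u_o,c)$. Every other nominal curve equals $c$. Typical problems are therefore $\eta$-regular for $(u,\sigma)$.

*Step 2: the likelihood ratio.* Again by the martingale property, a level-$o$ observation has likelihood ratio $1+\varepsilon W$, where
$$W=\lambda h^{-1/2}\theta_o\phi(a_{l,o},A),$$
and $W=0$ at level $0$. Summing over the observations gives
$$\sum\mathbb EW^2=\lambda^2(r+1)^2. \tag{8}$$
Conditionally on $W$,
$$
\mathbb E_l\log(1+\varepsilon W)=\sum_{i\ge1}\frac{W^{2i}}{2i(2i-1)}\le\frac{W^2}{2(1-W^2)},\qquad \mathbb E_l\log^2(1+\varepsilon W)\le W^2.
$$
The second bound follows from $y\log^2y\le(y-1)^2$.

Put $\bar r=r+2$. Choose $K$ with $\lambda(r+1)<\bar r$, and then choose $h$ large. Since $W^2\le(K+1)(r+1)^2/h$, this choice does not depend on $u$ or $\sigma$. Under $\mathbb P_l$, the variable $\log\Lambda_l$ then has mean at most $\bar r^2/2$ and variance at most $\bar r^2$. With $y=\sqrt{3/\beta}$, Chebyshev's inequality gives
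$$\mathbb P_l(\log\Lambda_l>\bar r^2/2+y\bar r)\le\beta/3. \tag{9}$$

*Step 3: a successful output identifies a short list.* Take $\delta<\sigma/(8\sqrt{hd})$. On $G$, in a typical problem, (7) shows that a selection procedure reaches $c_r(u)$ only if it selects the true $l$. This gives a list of size one.

For a general output $\tilde\pi$, let $\tilde\pi(A\mid x)$ be its action probability averaged over the states that end in $x$, and over the mixture if there is one. On $[M]\times\mathbb Z_K$ with the uniform measure, define
$$
\Psi(x,A)=\frac{K\tilde\pi(A\mid x)-1}{\sqrt{K-1}},\qquad\Phi_l(x,A)=\phi(a_{l,d}(x),A)\,\mathbf 1\{x\text{ unlogged}\}.
$$
Then $\|\Psi\|\le1$ and
$$\langle\Psi,\Phi_l\rangle=\frac1M\sum_{x\text{ unlogged}}\frac{K\tilde\pi(a_{l,d}(x)\mid x)-1}{K-1}.$$
Under hypothesis $l$, it follows that
$$\mathcal V(\tilde\pi)\le c+2\delta+\frac{\sigma\theta_d}{\sqrt h}\Big(\langle\Psi,\Phi_l\rangle+\frac{nT}M\Big).$$
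For large $M$, (7) and $\theta_d\le r+1$ show that success requires
$$\langle\Psi,\Phi_l\rangle\ge\frac1{2(r+1)\sqrt d}.$$

The Gram matrix of the $\Phi_l$ tends in probability to the identity as $M\to\infty$. When its norm is at most $2$, we have $\sum_l\langle\Psi,\Phi_l\rangle^2\le2$. At most $8d(r+1)^2\le8de^{\bar r}$ indices then meet the requirement. Let the list consist of these indices, and let it be empty if the norm exceeds $2$. By Lemma 1(c), this list is a randomized function of the forward experiment.

*Step 4: conclusion.* Let $d'=1$ for selection procedures and $d'=d$ in general, and put $y'=\sqrt{2\log(24/\beta)}$. The restriction on $r$ gives
$$\bar r+y+1+y'\le\sqrt{2\log(L/d')}.$$
By Lemma 2 and (9), the success probability averaged over $l$ and the prior is at most
$$
\frac\beta3+\frac{8d'}Le^{(\bar r+y+1)^2/2}+o(1)\le\frac\beta3+8e^{-y'^2/2}+o(1)=\frac{2\beta}3+o(1)
$$
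as $M\to\infty$. Restricting the prior to typical problems changes this by $o(1)$. Hence one typical problem satisfies (5). ∎

### B.4 Proof of Theorem 3

*Step 1: the family.* Set
$$I=\lfloor\log_4d\rfloor,\qquad p=\frac{e^{-6}}{16}\min\Big\{1,\sqrt{\frac{\log L}{I}}\Big\},\qquad D=2e^6Ip^2 .$$
Then $2D\le Ip/4$ and $D\le(\log L)/100$. Since $d\ge L^\zeta$, the quantity $Ip$ is at least a constant depending on $\zeta$ times $\sqrt{\log L\log d}$. In particular, $(\log L)^{3/4}=o(Ip)$. Choose $c_\zeta$ so that $r^2\le2\log L+Ip/5$.

Put
$$y_0^2=2\log L-2D-(\log L)^{3/4}.$$
Choose $K$ so that $\lambda^2\le3/2$ and $y_0^2/\lambda^2\ge y_0^2-1$.

Let block $0$ consist of checkpoint $d$. For $1\le j\le I$, let block $j$ consist of the checkpoints with $4^{j-1}<d+1-o\le4^j$. Candidate $l$ uses the same advice $a_l^{(j)}$ throughout block $j$. These entries, and those of any earlier checkpoints, are independent and uniform.

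A hypothesis is a pair $(l,b)$ with $b\in\{0,1\}^I$. Define
$$
\theta^{(0)}=\frac{y_0}\lambda,\qquad\theta^{(j)}=\sum_{i\ge j}b_i2^{-i}\quad(j\ge1),\qquad f_{l,b}=\frac\lambda{\sqrt h}\sum_{j=0}^I\theta^{(j)}\phi(a_l^{(j)},A).
$$
Fix any $c$. Candidate $l$ has a nominal curve $u$ that equals $c+\sigma\theta^{(j)}/\sqrt h$ on block $j$ and equals $c$ earlier. It is nondecreasing because, for large $L$,
$$\theta^{(0)}\ge1\ge\theta^{(1)}\ge\dots\ge\theta^{(I)}\ge0.$$
All other nominal curves equal $c$.

Draw $l$ uniformly, and draw the $b_i$ independently from the Bernoulli$(p)$ law. With probability tending to one, $|b|=\sum_ib_i\ge\frac23Ip$. Block $j$ has $\frac34 4^j$ checkpoints, so on this event and for large $L$,
$$
\frac h{\sigma^2}\sum_o(u_o-c)^2\ge y_0^2-1+\frac34|b|\ge2\log L+\frac{Ip}4-(\log L)^{3/4}-1>r^2 .
$$
Thus $c_r(u)>c$. Choose $\delta$ so that $c_r(u)>c+3\delta$ for all of these finitely many curves. On $G$, in a typical problem, success then requires selecting $l$.

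*Step 2: the Gaussian limit.* In the forward experiment, $a_l^{(j)}$ is revealed on the last $4^j$ chunks. Define
$$\Gamma_j=(4^jh)^{-1/2}\sum\varepsilon\,\phi(a_l^{(j)},A),$$
where the sum runs over those chunks, and put $y_j(b)=\lambda2^j\theta^{(j)}$. For $j=0$ this agrees with $y_0$.

The variables $\phi(a_l^{(j)},A)$ are orthonormal. Expanding the logarithm therefore gives, as $h\to\infty$,
$$\log\frac{d\mathbb P_{l,b}}{d\mathbb P_0}=\sum_{j=0}^I\Big(y_j\Gamma_j-\frac{y_j^2}2\Big)+o_P(1).$$
By the central limit theorem and Le Cam's third lemma, $\Gamma$ converges under $\mathbb P_{l,b}$ to a Gaussian vector with mean $y(b)$ and identity covariance. Averaging over $b$, the likelihood ratio for index $l$ converges in law to
$$
\Lambda=e^{y_0\Gamma_0-y_0^2/2}\,\Lambda',\qquad\Lambda'=\mathbb E_b\exp\sum_{j\ge1}\Big(y_j(b)\Gamma_j-\frac{y_j(b)^2}2\Big).
$$

*Step 3: the random part is hard to detect.* Let $b'$ be an independent copy of $b$. Under the limiting mixture alternative,
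$$\mathbb E\Lambda'=\mathbb E_{b,b'}\exp\sum_{j\ge1}y_j(b)y_j(b').$$
Summing a geometric series gives
$$\sum_{j\ge1}y_j(b)y_j(b')\le\sum_ib_iz_i,\qquad z_i=2\sum_{i'}b'_{i'}2^{-|i-i'|}.$$
Here $0\le z_i\le6$ and $\sum_iz_i\le6|b'|$. On $[0,6]$ we have $e^z-1\le e^6z/6$. Averaging first over $b$ and then over $b'$, and using $pe^6\le1$, we obtain
$$\mathbb E\Lambda'\le\mathbb E_{b'}e^{pe^6|b'|}\le\exp\{Ip(e^{pe^6}-1)\}\le e^D.$$

*Step 4: conclusion.* By Markov's inequality, uniformly in $d$,
$$
\log\Lambda\le\frac{y_0^2}2+D+O_P(\sqrt{\log L})=\log L-\frac12(\log L)^{3/4}+O_P(\sqrt{\log L}).
$$
Apply Lemma 2 with $S=1$ and $x=\log L-\frac14(\log L)^{3/4}$. For $L\ge L_0$ and large $h$, the probability of selecting $l$ in the forward experiment is at most $\beta/3$. By Lemma 1(c), the same probability from the log is at most $\beta/2$ for large $M$.

Typical problems with $|b|\ge\frac23Ip$ have prior probability at least $1/2$. Restricting to them proves the theorem. ∎

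### B.5 Proof of Corollary 2

Corollary 1 with $\alpha=0.05$ and small $\eta$ gives $r_*\le r_J$, which is bounded in (4). Theorem 2 with $\beta=1/2$ gives $r_*\ge\sqrt{2\log L}-C_{1/2}$.

These bounds prove the stated order when $d\le L$, and they give $r_*^2\sim2\log L$ when $\log d=o(\log L)$. For $d\ge L$, Theorem 3 with $\zeta=1$ supplies the matching lower bound.

If $\log d\ne o(\log L)$, then $d\ge L^\zeta$ along a subsequence, for some $\zeta>0$. On that subsequence, Theorem 3 gives $r_*^2\ge(2+c_\zeta\sqrt\zeta)\log L$. ∎

### B.6 Proof of Theorem 4

Use the construction of B.2 with $k=2$. Only Lemma 1(c) changes. We claim that column $o$ of the advice at a logged symbol $X_{i,t}$ appears in the table of a complete key only if
$$\max(t,\,T-1-t)\ge T_o.$$

If $2T_o\le T$, this inequality holds for every $t$. If $2T_o>T$, two words of a complete key cannot lie in one trajectory, because together they would need $2T_o$ distinct states. Each trajectory therefore supplies one word. That word covers all times $T-T_o\le t\le T_o-1$, which proves the claim.

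Thus Lemma 1(c) holds for the experiment that gives time $t$ the forward level of time $\max(t,T-1-t)$. Each positive level now occurs at most $2h$ times, so the sum in (8) at most doubles.

Repeat B.3 with $\bar r=\sqrt2(r+2)$, choosing $K$ so that $\lambda(r+1)<r+2$. Since $2\sqrt2+1<4$, the same constant $C_\beta$ suffices. ∎
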